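# Near-Optimal Decoding with Quantum Messages on Trees for Arbitrary Q-ary Classical–Quantum Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation with quantum messages (BPQM) attains the minimum error probability on tree factor graphs when the channel outputs are pure and the code and channel share an abelian symmetry. Outside this setting, no general formula is known for the optimal measurement among three or more hypotheses, and the pretty good measurement can make almost twice as many errors. Here we give a decoder for arbitrary finite-dimensional classical–quantum channels and arbitrary nonnegative factors on a tree of degree at most three. It estimates any prescribed set of symbols, from one $q$-ary symbol to the whole codeword, with error probability at most $(1+\varepsilon)P^*+\delta$, where $P^*$ is the minimum over all measurements. For $N$ channel uses of output dimension $d$, the circuit has size $N^{O(\log q)}d^{O(1)}(2/\delta)^{O(\varepsilon^{-9})}$. This is polynomial in $N$, $d$ and $1/\delta$ for fixed $q$ and $\varepsilon$. The construction combines lossless node isometries with an iteration on the Gram matrix whose number of steps depends only on $\varepsilon$.

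## I. Introduction

A classical–quantum (CQ) channel supports every rate below its Holevo capacity if the receiver measures many outputs jointly [1], [2]. For a given code, the best measurement solves a semidefinite program [3] whose size is exponential in the block length. The solution is explicit for two hypotheses [4], and for symmetric families of pure states it is the pretty good measurement (PGM) [5]. In general the PGM is only within a factor of two of the optimum [6], and generic circuits for it [7] take exponential time on long codes. On classical channels, by contrast, the sum-product and Viterbi algorithms make optimal decisions on every tree.

Renes [8] proposed BPQM for binary pure-state channels (PSCs). Piveteau and Renes established its block optimality on trees [9] and extended it to binary linear codes with small trellises [10]. Mandal and Pfister [11] treated symmetric $q$-ary PSCs. They showed that check and bit nodes preserve heralded mixtures of these channels, and they derived the node unitaries and the updates of the Gram-matrix eigenvalues. Later work covers finite abelian groups [12] and the block error of random LDPC codes [13]. The optimality results in this line of work need pure outputs and an abelian symmetry. For binary symmetric mixed-state channels, paired-measurement BPQM [14] is efficient but suboptimal.

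In this paper, we remove the assumptions of purity, symmetry and linearity. For any CQ channels on a tree of degree at most three, and any set of target symbols, Theorem 11 gives a decoder with
$$P_{\rm err}\le(1+\varepsilon)P^*+\delta .$$
Its size is polynomial in the block length, the output dimension and $1/\delta$ when the alphabet size and $\varepsilon$ are fixed. The result covers both $q$-ary symbol decoding and block decoding among exponentially many codewords.

The proof has three parts.

1. We introduce a class of messages that is closed under node combining up to an isometry.
2. We show that $O(\varepsilon^{-4})$ gradient steps on the Gram matrix give a measurement within a factor $1+\varepsilon$ of optimal, for any dimension and any number of hypotheses.
3. We show that a coarse measurement of the spectrum increases the optimal error only by a small factor. This lets the gradient steps run on well-conditioned operators.

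Several tools come from earlier work. Weighted square-root measurements go back to Belavkin [15], and the relation between guessing probability and fidelity appears in [16]. Iterative improvement of measurements was studied in [17], [18]. We also use balanced tree decompositions [19] and the linearization of noncommutative expressions [20]. Linearization avoids a logarithmic overhead at each level of a recursion, as transducers do in [21].

## II. Background

### A. Notation

We write $[q]=\{0,\dots,q-1\}$, and $\mathbb I$ is the identity. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. The positive part of a Hermitian operator $X$ is $X_+$, and $(X;Y)$ is the column obtained by stacking $X$ above $Y$. All spaces are finite-dimensional, and all constants in $O(\cdot)$ are absolute.

### B. Tree Models

**Definition 1.** Let $N,q\ge2$. A *tree model* is a tree with $N$ leaves whose other vertices have degree three. Each edge $e$ carries a symbol $c_e\in[q]$. Each vertex carries a nonnegative function of the symbols on its edges, and the distribution $P(\boldsymbol c)$ is proportional to the product of these functions. Leaf $i$ sends its symbol $c_i$ through a CQ channel $W_i$ with output dimension $d$. The receiver holds $\rho_{\boldsymbol c}=\bigotimes_iW_i(c_i)$.

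The factors and output states are given by their entries. Equality and parity factors are the bit and check nodes of [11], and such nodes of higher degree split into nodes of degree three. A vertex of degree two is accommodated by attaching a leaf with a fixed symbol.

### C. Minimum-Error Measurement

**Definition 2.** An *ensemble* is a finite list $(\rho_x)$ of positive semidefinite operators. Priors are absorbed into the operators, and the total trace need not be one. The error of a measurement $(E_x)$ is $\sum_x\operatorname{Tr}\rho_x(\mathbb I-E_x)$. Its minimum is denoted by $P^*$, or by $P^*[(\rho_x)]$ when the ensemble must be specified.

A *target* in a tree model is a set $\mathcal T$ of edges. Estimating the symbols $\boldsymbol c_{\mathcal T}$ jointly corresponds to the ensemble
$$\rho_x=\sum_{\boldsymbol c:\ \boldsymbol c_{\mathcal T}=x}P(\boldsymbol c)\rho_{\boldsymbol c}.\tag{1}$$

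If $\sigma=\sum_x\rho_x$ is invertible, the PGM is $T_x=\sigma^{-1/2}\rho_x\sigma^{-1/2}$. Its error is at most $2P^*$ [6]. The factor two is tight: for a uniform bit on a binary symmetric channel with crossover probability $p<1/2$, the two errors are $2p(1-p)$ and $p$.

### D. Block Encodings

An *encoding* of $X$ with normalization $\alpha$ and error $\eta$ is a circuit whose block with all ancillas in $|0\rangle$ equals $\tilde X/\alpha$, where $\|\tilde X-X\|\le\eta$. Its *cost* is the largest of $\alpha$, its number of qubits and its number of one- and two-qubit gates. We use the following facts from [22]. The circuits in them can be constructed classically in polynomial time [23].

- **(F1)** Suppose that every row and column of $X$ has at most $s$ nonzero entries, each of modulus at most $s$, and that these can be listed in time $\operatorname{poly}(s)$. Then $X$ has an encoding with error $\eta$ and cost $\operatorname{poly}(s,1/\eta)$.
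- **(F2)** Adjoints, sums, stacks and products are encoded with one call to each argument. Normalizations add or multiply.
- **(F3)** Let $X$ be Hermitian and encoded with normalization $\alpha$. Let $\phi:\mathbb R\to\mathbb R$ have supremum norm and Lipschitz constant at most $\beta$, with $\beta\ge1$. Then $\operatorname{poly}(\alpha,\beta,1/\eta)$ calls encode $\phi(X)$ with normalization $O(\beta)$ and error $\eta$. An error $e\le1/2$ in $X$ adds $O(\beta e\log(1/e))$ to the error.
- **(F4)** An isometry encoded with normalization $\alpha$ and error $\eta\le1/2$ can be applied with error $O(\eta)$ using $\operatorname{poly}(\alpha,1/\eta)$ calls.

In (F3), the approximating polynomial comes from Jackson's theorem, and the last sentence is the operator continuity bound of [24]. Applying (F3) to the Hermitian dilation of $X$ gives two more operations. We can invert $X$ with overhead $\operatorname{poly}(\alpha,\|X^{-1}\|,1/\eta)$. We can also reset its normalization to $O(\beta)$ for any known bound $\beta\ge1+\|X\|$.

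## III. Quantum Messages for Arbitrary CQ Channels

The states produced by a large subtree have eigenvalues on many exponentially separated scales. We therefore represent operators in a floating-point form, with the exponent held in quantum registers.

### A. Graded Messages

**Definition 3.** Fix $m\ge2$. A *graded message* consists of:

- a list $(A_x)$ of at most $m$ operators on one space, closed under adjoints, with $\|A_x\|_2\le1$;
- a diagonal operator $K$ with integer entries;
- a projector $S$ that commutes with $K$ and satisfies $A_x=SA_xS$ for all $x$.

Let $Q_s$ project onto the eigenspace $K=s$, and write $X^{[k]}=\sum_sQ_{s+k}XQ_s$. Put $D=2^K$, $M_x=A_xD^{-1}$ and $w(k)=(1+|k|)^2$. The *column* and *volume* of the message are
$$C=\sum_{x,k}w(k)\,|x,k\rangle\otimes M_x^{[k]},\qquad \operatorname{vol}=\operatorname{Tr}(SD^2).$$
A bound on $\|C\|$ says that the exponent is large enough, and a bound on the volume says that it is not too large. The projector $S$ is used only in the analysis.

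Let $J$ be the least positive integer with $2^J\ge40m^2(2J+1)^6$, and set
$$\Lambda=20m^2,\qquad\theta=(2J+1)^3,\qquad\Omega=4^{J-1}.$$
These three numbers are $m^{O(1)}$. A message is *normalized* if $\|C\|\le1$ and $\operatorname{vol}\le\Omega$.

### B. Node Combining

**Definition 4.** A graded message is a *combination* of two graded messages if $K=K_1+K_2$, $S=S_1\otimes S_2$, and
$$A_x=\sum_{y,z}\gamma_{xyz}\,A^{(1)}_y\otimes A^{(2)}_z,\qquad|\gamma_{xyz}|\le1 .$$

**Lemma 5.** *A combination of two normalized messages has $\|C\|\le\Lambda$ and $\operatorname{vol}\le\Omega^2$.*

**Lemma 6.** *There are explicit functions $f_{-J},\dots,f_J$, depending only on $m$, with the following property. Consider a graded message with $\|C\|\le\Lambda$, and let $\Gamma=C^\dagger C$. Then*
$$U=\sum_{j=-J}^J|j\rangle\otimes f_j(\Gamma)$$
*is an isometry. With the exponent $K'=K+j$ and a suitable projector $S'$, the list $(UA_xU^\dagger)$ is a graded message satisfying*
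$$\|C'\|\le1,\qquad\operatorname{vol}'\le\frac{\operatorname{vol}}{2\Omega}+\frac\Omega2 .$$

Both lemmas are proved in Appendix A. Together they show that a combination of normalized messages becomes normalized again after the node isometry $U$, which loses no information.

### C. Node Isometries on a Tree

For each vertex of a tree model, introduce a register that records the symbols on its edges. Write $|\boldsymbol c\rangle$ for the joint record, and define
$$A_{\rm tree}=\sum_{\boldsymbol c}\sqrt{P(\boldsymbol c)}\,|\boldsymbol c\rangle\langle0|\otimes\rho_{\boldsymbol c}^{1/2}.$$

**Lemma 7.** *Take $m=2q^3$. For every tree model, there is a product $\mathcal U$ of node isometries such that $\mathcal UA_{\rm tree}\,\mathcal U^\dagger$ belongs to a normalized message. In particular,*
$$\mathcal UA_{\rm tree}\,\mathcal U^\dagger=MD,\qquad\|M\|\le3 .$$
*The exponent $K$ is the sum of the registers $j$ added by the node isometries, and $\|K\|\le N(qd)^{O(1)}$. Both $\mathcal U$ and $M$ have encodings with error $\eta$ and cost $N^{O(\log q)}(d/\eta)^{O(1)}$.*

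Appendix B contains the proof.

## IV. Approaching the Minimum Error

For symmetric PSCs, BPQM can finish with the PGM. For general channels, the final measurement must itself be optimized, and we carry out this optimization inside the circuit.

### A. Iteration on the Gram Matrix

Let $A:\mathcal H\to\mathcal K$ be injective, and let $(\Pi_x)$ be orthogonal projectors that sum to the identity on $\mathcal K$. They define the ensemble $\rho_x=A^\dagger\Pi_xA$. Put
$$\Delta(X)=\sum_x\Pi_xX\Pi_x,\qquad G=AA^\dagger,\qquad G_0=\Delta(G).$$
For pure states, $G$ is the Gram matrix weighted by the priors.

Fix $0<\nu\le1/2$. For a block-diagonal operator $\omega=\Delta(\omega)\ge0$, define
$$X(\omega)=\nu^2G+\nu^2G_0+(1-2\nu^2)\,G_0^{1/4}\omega G_0^{1/4},\qquad Y(\omega)=\big(A^\dagger X(\omega)A\big)^{1/2}.$$
Start from $\omega_0=G_0^{1/2}$ and take $n=\lceil\nu^{-4}\rceil$ steps of
$$\omega_{k+1}=\Big(\omega_k-\nu^3(1-2\nu^2)\,G_0^{1/4}\big[\mathbb I-\Delta\big(AY(\omega_k)^{-1}A^\dagger\big)\big]G_0^{1/4}\Big)_+ .\tag{2}$$
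Finally, set
$$R=\Big(\nu G^{1/2};\ \big(X(\omega_n)-\nu^2G\big)^{1/2}\Big),\qquad V=RA\,Y(\omega_n)^{-1}.\tag{3}$$

**Lemma 8.** *The operator $V:\mathcal H\to\mathbb C^2\otimes\mathcal K$ is an isometry. Applying $V$ and then measuring $(\mathbb I\otimes\Pi_x)$ has error at most $(1+2\nu)^2P^*$.*

The bound is multiplicative and does not involve the dimension, the spectrum or the number of hypotheses. The cost of implementing $V$ does depend on the spectrum.

**Lemma 9.** *Suppose that $\kappa^{-1}\mathbb I\le A^\dagger A\le\kappa\mathbb I$ and that the label $x$ can be read from a register. Let $b=\kappa/\nu$ and $0<\eta<1$. Given an encoding of $A$ with normalization $b^{O(1)}$ and sufficiently small error $(\eta/b)^{O(n)}$, one can apply $V$ with error $\eta$. The circuit size is at most $(b/\eta)^{O(n^2)}$ times the cost of that encoding.*

### B. Spectral Windows

Let $g(u)=\cos(\pi u/2)$ for $|u|\le1$, and $g(u)=0$ otherwise. For an ensemble with $\sigma=\sum_x\rho_x>0$ and a width $\ell>0$, define
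$$g_j=g(\ell^{-1}\ln\sigma-j),\qquad j\in\mathbb Z.$$
Since $\sum_jg_j^2=\mathbb I$, these are the Kraus operators of a measurement. Outcome $j$ confines the state to eigenvalues of $\sigma$ within a factor $e^\ell$ of $e^{j\ell}$.

**Lemma 10.** *For every such ensemble,*
$$\sum_jP^*[(g_j\rho_xg_j)_x]\le\Big(1+\frac{\pi^2}{\ell^2}\Big)P^*[(\rho_x)].$$

Lemmas 8–10 are proved in Appendix C.

### C. The Decoder

The decoder applies the node isometries, measures a spectral window, and performs the measurement of Lemma 8 in that window.

**Theorem 11.** *Consider any tree model, any target $\mathcal T$, and any $\varepsilon,\delta\in(0,1)$. Let $P^*$ be the minimum error probability for estimating $\boldsymbol c_{\mathcal T}$, over all joint measurements of the channel outputs. There is a quantum circuit with*
$$N^{O(\log q)}\,d^{O(1)}\,(2/\delta)^{O(\varepsilon^{-9})}$$
*gates that estimates $\boldsymbol c_{\mathcal T}$ from one copy of the outputs with error probability at most*
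$$(1+\varepsilon)P^*+\delta .$$
*The circuit can be constructed classically in time polynomial in this size bound and the input length.*

The proof is given in Appendix D. Using $\varepsilon/2$ for both parameters gives error at most $P^*+\varepsilon$ with size $2^{\operatorname{poly}(1/\varepsilon)}N^{O(\log q)}d^{O(1)}$. The exponent of $N$ does not depend on the accuracy.

## V. Applications

### A. Trellis and Group Codes

A code over $q_0$ letters with an $s$-state trellis is a tree model with $q=\max(q_0,s)$. Each trellis section is a vertex joining two states and one code symbol. Theorem 11 therefore gives approximate quantum counterparts of Viterbi decoding and symbol-MAP decoding on every finite-dimensional CQ channel. The circuits have polynomial size for fixed $q_0$, $s$ and $\varepsilon$, and the trellis need not be linear. The theorem also covers trees of constraints $g_1g_2=g_3$ over a fixed nonabelian group.

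### B. Density Evolution

Density evolution in [11] estimates the optimal error at the root of a computation tree. For general channels, this quantity can be estimated on a quantum computer.

**Corollary 12.** *With $O(\delta^{-2})$ runs of the circuit in Theorem 11, one obtains an estimate $\hat P$ that satisfies $P^*-\delta\le\hat P\le(1+\varepsilon)P^*+2\delta$ with probability at least $0.99$.*

*Proof.* Sample $\boldsymbol c$ from the tree distribution, prepare the product state $\rho_{\boldsymbol c}$, and decode. By Hoeffding's inequality, the observed error frequency is within $\delta$ of the decoder's error probability with the stated confidence. That probability lies between $P^*$ and $(1+\varepsilon)P^*+\delta$. ∎

## VI. Conclusion

For a fixed alphabet and fixed $\varepsilon$, symbol and block decoding on tree models can be brought within a factor $1+\varepsilon$ of the minimum error in polynomial time, up to an inverse-polynomial additive term. No symmetry of the code or channel is required.

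The exponents are large, and each node isometry acts on an entire subtree. Where the decoders of [9]–[12] apply, they remain exact and much cheaper. Because of the additive term, the theorem does not guarantee exponentially small error in polynomial time. We leave open whether the size can be made nearly linear in $N$, or polynomial in $q$ and $1/\varepsilon$.

## Appendix A: Graded Messages

### A. Proof of Lemma 5

Since $D=D_1\otimes D_2$, the volume is multiplicative and
$$M_x^{[k]}=\sum_{y,z}\gamma_{xyz}\sum_{a+b=k}M_y^{(1)[a]}\otimes M_z^{(2)[b]}.$$
Split the inner sum into the parts $|a|\ge|b|$ and $|a|<|b|$. For the first part, define the scalar matrices
$$B_{z,b}=\sum_{x,y}\ \sum_{a:\,|a|\ge|b|}\gamma_{xyz}\frac{w(a+b)}{w(a)}\,|x,a+b\rangle\langle y,a| .$$
Define $B'_{y,a}$ for the second part by exchanging the roles of the two messages. Extending each column by the identity on the other system gives
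$$C=\sum_{z,b}\frac{B_{z,b}\,C_1\,\langle z,b|\,C_2}{w(b)}+\sum_{y,a}\frac{B'_{y,a}\,C_2\,\langle y,a|\,C_1}{w(a)}.\tag{4}$$

Each $B_{z,b}$ or $B'_{y,a}$ is the tensor product of a matrix of norm at most $m$ and a weighted shift with weights at most $4$. Also, $\sum_k1/w(k)<2.3$. Hence $\|C\|\le2\cdot m\cdot2.3\cdot4m\le\Lambda$. ∎

### B. Proof of Lemma 6

*The isometry.* Fix a $C^3$ piecewise polynomial $\chi:\mathbb R\to[0,\pi/2]$ that equals $0$ on $(-\infty,0]$ and $\pi/2$ on $[1,\infty)$. Put $u=\log_2(\theta\sqrt\lambda)$, with $u=-\infty$ for $\lambda\le0$. Define
$$f_{-J}(\lambda)=\cos\chi(u+J+1),\qquad f_j(\lambda)=\sin\chi(u-j+2)\cos\chi(u-j+1)\quad(-J<j\le J).$$
For $u\le-J-1$, only $f_{-J}=1$ is nonzero. For $u\in[j-1,j]$ with $-J\le j<J$, only $f_j$ and $f_{j+1}$ can be nonzero, and they are the cosine and sine of the same angle. Since $\theta\Lambda\le2^{J-1}$, we get $\sum_jf_j^2=1$ on $[0,\Lambda^2]$. Thus $U$ is an isometry.

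The operator $\Gamma=\sum_{x,k}w(k)^2(M_x^{[k]})^\dagger M_x^{[k]}$ commutes with $K$ and $S$. Below, $f_j$ stands for $f_j(\Gamma)$.

*The column.* Let $B_r=\sum_{x,k}\frac{w(k+r)}{w(k)}|x,k+r\rangle\langle x,k|$, so that $\|B_r\|\le w(r)$. The new column is
$$C'=\sum_{i,j}2^{-j}\,|i\rangle\langle j|\otimes(B_{i-j}\otimes f_i)\,Cf_j .\tag{5}$$
The function $f_j$ vanishes when $\sqrt\lambda\ge2^j/\theta$, so $\|Cf_j\|\le2^j/\theta$. Each $(i,j)$ block of (5) therefore has norm at most $(2J+1)^2/\theta$. There are $2J+1$ block rows and columns, so $\|C'\|\le1$.

*The volume.* Let $S'$ project onto $\bigoplus_j|j\rangle\otimes\operatorname{range}(f_jS)$. It commutes with $K'$ and supports every $UA_xU^\dagger$. Moreover,
$$\operatorname{vol}'=\sum_{j,s}4^{j+s}r_{j,s},\qquad r_{j,s}=\operatorname{rank}(f_jSQ_s).$$
The term $j=-J$ contributes at most $4^{-J}\operatorname{vol}$. For $j>-J$, the rank $r_{j,s}$ is at most the number of singular values of $CQ_s$ above $t_j=2^{j-2}/\theta$.

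Write $C=C_-+C_0+C_+$, where the parts contain the terms with $k<-3J$, $|k|\le3J$ and $k>3J$, respectively.

For $C_-$, choose $x'$ with $A_{x'}=A_x^\dagger$. Then $M_x^{[k]}=2^k(M_{x'}^{[-k]})^\dagger$, so $w(k)\|M_x^{[k]}\|\le2^k\Lambda$. It follows that
$$\|C_-\|\le\sqrt m\,\Lambda\,2^{-3J}\le t_j/2 ,$$
because both $\sqrt m$ and $\theta\Lambda$ are at most $2^{J-1}$. Weyl's singular value inequalities now give
$$r_{j,s}\le\operatorname{rank}(C_+Q_s)+(2/t_j)^2\|C_0Q_s\|_2^2 .$$

The range of $M_x^{[k]}Q_s$ lies in that of $SQ_{s+k}$. Therefore
$$\sum_s4^s\operatorname{rank}(C_+Q_s)\le m\sum_{k>3J}4^{-k}\operatorname{vol}\le m4^{-3J}\operatorname{vol}.$$
The operators $A_x^{[k]}$ are Hilbert–Schmidt orthogonal for different $k$, so
$$\sum_s4^s\|C_0Q_s\|_2^2=\sum_x\sum_{|k|\le3J}w(k)^2\|A_x^{[k]}\|_2^2\le m\,w(3J)^2 .$$
Summing over $j$ yields
$$\operatorname{vol}'\le\big(4^{-J}+2m4^{-2J}\big)\operatorname{vol}+128\,m\,\theta^2J\,w(3J)^2 .$$
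The coefficient of $\operatorname{vol}$ is at most $2\cdot4^{-J}=1/(2\Omega)$. Since $Jw(3J)^2\le\theta^2$ and $4^J\ge1600m^4\theta^4$, the last term is at most $4^J/8=\Omega/2$. ∎

## Appendix B: Implementing the Node Isometries

### A. Evaluating a Recursion

Applying (F3) at every level of the tree would multiply the precision overheads. We avoid this by writing the whole recursion as one linear system.

Let $\mathcal Z$ consist of at most $b$ registers, each of dimension at most $b$. Consider matrices with at most $b$ rows and columns whose entries are operators on $\mathcal Z$. Such a matrix is *local* if its entries are explicitly given operators on a single register. Scalar matrices are local.

**Lemma 13.** *Let at most $b$ contractions $X_v$ of this form be arranged in $h$ layers. Suppose that each $X_v$ is within $\eta$ of a given expression*
$$F_v=\sum_k\alpha_kY_{k,1}\cdots Y_{k,n_k}.$$
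*Each factor is a local contraction, or is $\mathbb I\otimes X_u$ or $\mathbb I\otimes X_u^\dagger$ with $u$ in an earlier layer. Suppose also that, for some $\tau\ge1$, every expression satisfies*
$$\sum_k(n_k+1)\le b,\qquad\sum_k|\alpha_k|(n_k+1)\le\tau .$$
*Then each $X_v$ has an encoding with error $2(4\tau)^h\eta$ and cost $\operatorname{poly}(b,(2\tau)^h,1/\eta)$.*

We call $\sum_k|\alpha_k|(n_k+1)$ the *weight* of the expression.

*Proof.* We first make the recursion exact. Let $e_t=(4\tau)^t\eta$. Suppose that the operators before layer $t$ have been replaced by contractions within $e_{t-1}$ of them. By telescoping, an expression in layer $t$ is then within $\tau e_{t-1}+\eta\le e_t/2$ of $X_v$. Dividing its coefficients by $1+e_t/2$ gives a contraction within $e_t$ of $X_v$. At the price of an error $e_h$, we may therefore assume that $X_v=F_v$ for all $v$.

Next we construct, for each $X_v$ in layer $t$, a representation $X_v=a^\dagger L^{-1}z$. Here $a,z$ are scalar matrices, $L$ has local entries, and
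$$1+\|a^\dagger L^{-1}\|^2\le(2\tau)^t,\qquad1+\|L^{-1}z\|^2\le(2\tau)^t,\qquad\|L^{-1}\|\le b(2\tau)^t .\tag{6}$$

Let $H$ have blocks indexed by $(k,i)$ for $0\le i\le n_k$. Place $Y_{k,i}$ in position $((k,i-1),(k,i))$, and zeros elsewhere. Then $H$ is a nilpotent contraction. The nonzero blocks of $\mathcal R=(\mathbb I-H)^{-1}$ are products of consecutive factors, and $\|\mathcal R\|\le b$.

Omit terms with $\alpha_k=0$. Let $a$ have the blocks $\sqrt{|\alpha_k|}\,\mathbb I$ in positions $(k,0)$, and let $z$ have the blocks $\alpha_k|\alpha_k|^{-1/2}\,\mathbb I$ in positions $(k,n_k)$. Then
$$X_v=a^\dagger\mathcal Rz,\qquad\|a^\dagger\mathcal R\|^2\le\tau,\qquad\|\mathcal Rz\|^2\le\tau .$$

Write $H=H_0+\mathsf P\mathbf X\mathsf Q$. Here $H_0$ contains the local factors, $\mathbf X$ is the direct sum of all copies of earlier operators and their adjoints, and $\mathsf P,\mathsf Q$ are scalar partial permutation matrices. Taking adjoints and direct sums of the earlier representations gives $\mathbf X=\mathbf a^\dagger\mathbf L^{-1}\mathbf z$, with the bounds (6) for $t-1$. Define
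$$L=\begin{pmatrix}\mathbb I-H_0&-\mathsf P\mathbf a^\dagger\\-\mathbf z\mathsf Q&\mathbf L\end{pmatrix}.$$
The Schur complement of $\mathbf L$ is $\mathbb I-H$. Hence
$$L^{-1}=\begin{pmatrix}\mathbb I\\\mathbf L^{-1}\mathbf z\mathsf Q\end{pmatrix}\mathcal R\begin{pmatrix}\mathbb I&\mathsf P\mathbf a^\dagger\mathbf L^{-1}\end{pmatrix}+\begin{pmatrix}0&0\\0&\mathbf L^{-1}\end{pmatrix}.$$
Extend $a$ and $z$ by zeros. Then $X_v=a^\dagger L^{-1}z$. The two squared norms in (6) are at most $\tau(2\tau)^{t-1}$, and $\|L^{-1}\|\le2b(2\tau)^{t-1}$. This proves (6). In the first layer, $\mathbf X$ is absent and the same bounds hold.

Finally, we check that $L$ is sparse. An index of $L$ is a string of at most $h$ choices of a copy, followed by an index in the upper-left block of the copy reached. Each choice has at most $b^2$ values. An upper-left block couples only to itself and to the upper-left blocks of its parent and children. Every entry is local, so each scalar row and column has $\operatorname{poly}(b)$ nonzero entries. They are found by following the string through a table of polynomial size.

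We now encode $L$ by (F1), invert it by (F3), and multiply by $a^\dagger$ and $z$. By (6), inverse-polynomial precision suffices in each step. ∎

### B. Proof of Lemma 7

*Clusters.* A cluster is a connected set of vertices. Its boundary edges have exactly one endpoint in the cluster. Deleting an internal edge splits it into two clusters. Starting from the whole tree, we split down to single vertices by two rules.

- If a cluster has at most two boundary edges, delete an edge that leaves at most $3/4$ of its vertices on each side. The edge from a centroid to its largest branch has this property. Each part has at most three boundary edges.
- If a cluster has three boundary edges, the paths joining them meet at one vertex. Delete the internal edges at that vertex one at a time. Each detached part has two boundary edges, and the part containing the vertex keeps three.

The resulting hierarchy has depth $O(\log N)$, and no cluster has more than three boundary edges.

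*Messages.* For a cluster $v$, let $\boldsymbol b$ denote its boundary symbols and $\boldsymbol a$ its internal symbols. On the registers of $v$, define
$$A_{v,\boldsymbol b}=\sum_{\boldsymbol a}\sqrt{P(\boldsymbol a\mid\boldsymbol b)}\,|\boldsymbol a,\boldsymbol b\rangle\langle0|\otimes\bigotimes_{\text{leaves }i\in v}W_i(c_i)^{1/2},$$
with $A_{v,\boldsymbol b}=0$ if $P(\boldsymbol b)=0$. Different records are orthogonal, so $\|A_{v,\boldsymbol b}\|_2\le1$. Together with the adjoints, this is a list of at most $m=2q^3$ operators. For the whole tree, it consists of $A_{\rm tree}$ and its adjoint.

Suppose that deleting an edge $e$ splits $v$ into $v_1$ and $v_2$, and let $\boldsymbol b_1,\boldsymbol b_2$ be the corresponding parts of $\boldsymbol b$. The Markov property gives
$$A_{v,\boldsymbol b}=\sum_{c_e}\sqrt{P(c_e\mid\boldsymbol b)}\;A_{v_1,(\boldsymbol b_1,c_e)}\otimes A_{v_2,(\boldsymbol b_2,c_e)}.$$
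The adjoints obey the same relation. The coefficients are computed by the classical sum-product algorithm.

A single vertex has dimension at most $q^3d$. Give it $K=0$ and $S=\mathbb I$, so that $\|C\|\le\sqrt m$ and $\operatorname{vol}\le q^3d$. For $k\ge1$, Lemma 6 turns a volume bound $\Omega^{k+1}$ into $\Omega^k$. Thus $r=\lceil\log_\Omega(q^3d)\rceil$ applications normalize the message.

Now move up the hierarchy, applying Lemmas 5 and 6 once at each cluster. Conjugating the two parts by isometries preserves the combining relation. This produces $\mathcal U$ as a product of $O(Nr)$ node isometries, with $\|K\|=O(NrJ)$. At the root,
$$M=\sum_kw(k)^{-1}\langle x,k|C$$
for the appropriate $x$, so $\|M\|\le3$.

*Encodings.* Let $\mathcal Z$ contain all vertex and exponent registers. Regard each node isometry as the contraction $U=\sum_j|j\rangle\langle0|\otimes f_j(\Gamma)$ on $\mathcal Z$. Columns have finitely many rows because only $|k|\le2\|K\|$ occurs. Each normalization takes four layers in Lemma 13.

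1. The contraction $C/\Lambda$ is given by (4), with weight at most $5$. At a single vertex, it is local or a multiple of the preceding column.
2. The unitary $\Xi=\exp(\mathrm i\,C^\dagger C/\Lambda^2)$ is given by its Taylor series, with weight $O(1)$.
3. The operator $U$ is given by a series $\sum_{j,k}\hat f_{j,k}|j\rangle\langle0|\,\Xi^k$, constructed below.
4. The new column is given by (5), in the form
$$C'=\Lambda\sum_{i,j}2^{-j}\,(B_{i-j}\otimes|i\rangle\langle i|)\,(\mathbb I\otimes U)\,(C/\Lambda)\,U^\dagger\,|j\rangle\langle j| .$$
After rescaling the local factors to contractions, its weight is $m^{O(1)}$.

For the third layer, note that $f_j$ is constant on $\lambda\le4^{-J-1}\theta^{-2}$. Hence the first three derivatives of $y\mapsto f_j(\Lambda^2y)$ are bounded by $m^{O(1)}$. Multiply this function by a fixed smooth cutoff that equals one on $[0,1]$ and is supported in $(-1,2)$. Its Fourier coefficients on $[-\pi,\pi]$ satisfy
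$$|\hat f_{j,k}|\le m^{O(1)}(1+|k|)^{-3}.$$
The third layer therefore also has weight $m^{O(1)}$.

Both series can be truncated with error $\eta'$ after $\operatorname{poly}(m/\eta')$ terms. Lemma 13 applies with $\tau=m^{O(1)}$, $h=O(\log N+r)$ and $b=\operatorname{poly}(N,q,d,1/\eta')$. Since $\Omega\ge m$,
$$(4\tau)^h\le N^{O(\log q)}d^{O(1)}.$$
Take $\eta'$ to be a small constant times $\eta/(Nr(4\tau)^h)$. This gives the required encoding of $M$ and an encoding of every node isometry. Applying the node isometries in order, using (F4), implements $\mathcal U$ with error $\eta$. ∎

## Appendix C: The Final Measurement

We will use the following inequality, valid for $\sigma\ge0$ and Hermitian $Z$:
$$\|\sigma^{1/4}Z\sigma^{1/4}\|_2^2\le\operatorname{Tr}\sigma Z^2 .\tag{7}$$
It follows from $\sqrt{\lambda_a\lambda_b}\le(\lambda_a+\lambda_b)/2$ in an eigenbasis of $\sigma$.

### A. Proof of Lemma 8

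Let $\sigma=A^\dagger A$. For $X\ge0$, define
$$\Psi(X)=\operatorname{Tr}\sigma+\operatorname{Tr}X-2\operatorname{Tr}(A^\dagger XA)^{1/2}.$$
This is the squared Bures distance between $X$ and $G$. It is convex, and $\Psi(G)=0$. Put $f(\omega)=\Psi(X(\omega))$.

*A comparison point.* Let $(E_x)$ be an optimal measurement, and let $p=\sum_x\operatorname{Tr}E_x\rho_x=\operatorname{Tr}\sigma-P^*$. Define
$$X_*=\sum_x\Pi_xAE_xA^\dagger\Pi_x .$$
Then $0\le X_*\le G_0$ and $\operatorname{Tr}X_*=p$. The column with blocks $E_x^{1/2}\rho_x$ has trace norm $\operatorname{Tr}(A^\dagger X_*A)^{1/2}$. Pairing it with the isometry whose blocks are $E_x^{1/2}$ shows that this norm is at least $p$. Consequently,
$$\Psi(X_*)\le P^*,\qquad\Psi(G_0)\le2P^* .$$

Write $X_*=G_0^{1/2}Z_*G_0^{1/2}$, with $Z_*$ block diagonal and $0\le Z_*\le\mathbb I$. Set $\omega_*=G_0^{1/4}Z_*G_0^{1/4}$. Convexity and (7) give
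$$f(\omega_*)\le2\nu^2P^*+(1-2\nu^2)P^*=P^*,\qquad\|\omega_0-\omega_*\|_2^2\le\operatorname{Tr}G_0(\mathbb I-Z_*)=P^* .\tag{8}$$

*Curvature.* Fix a block-diagonal $\omega\ge0$, and write $X=X(\omega)$ and $Y=Y(\omega)$. Since $Y^2\ge\nu^2\sigma^2$, operator monotonicity of the square root gives $Y\ge\nu\sigma>0$.

Move $\omega$ in a block-diagonal Hermitian direction $h$. Then $X$ moves in the direction $H=(1-2\nu^2)G_0^{1/4}hG_0^{1/4}$, and $Y\dot Y+\dot YY=A^\dagger HA$. Differentiating gives
$$f'=\operatorname{Tr}H(\mathbb I-AY^{-1}A^\dagger),\qquad f''=\operatorname{Tr}ZH=2\operatorname{Tr}\dot YY^{-1}\dot Y,$$
where $Z=AY^{-1}\dot YY^{-1}A^\dagger$. Using $X\ge\nu^2G_0$ and $\sigma\le Y/\nu$, we obtain
$$\nu^2\operatorname{Tr}G_0Z^2\le\operatorname{Tr}ZXZ=\operatorname{Tr}\dot YY^{-1}\sigma Y^{-1}\dot Y\le\frac{f''}{2\nu}.$$
Cauchy–Schwarz and (7) also give $(f'')^2\le\|h\|_2^2\operatorname{Tr}G_0Z^2$. Hence
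$$f''\le\nu^{-3}\|h\|_2^2 .\tag{9}$$

*Convergence.* The formula for $f'$ shows that (2) is projected gradient descent, with step $\nu^3$, on the cone of positive semidefinite block-diagonal operators. We follow the standard argument [25]. For any $\omega$ in this cone, convexity and (9) give
$$f(\omega_{k+1})-f(\omega)\le\langle\nabla f(\omega_k),\omega_{k+1}-\omega\rangle+\frac{\|\omega_{k+1}-\omega_k\|_2^2}{2\nu^3}.$$
By the defining property of the projection, the inner product is at most $\nu^{-3}\langle\omega_k-\omega_{k+1},\omega_{k+1}-\omega\rangle$. Thus
$$f(\omega_{k+1})-f(\omega)\le\frac{\|\omega_k-\omega\|_2^2-\|\omega_{k+1}-\omega\|_2^2}{2\nu^3}.$$
Taking $\omega=\omega_k$ shows that $f(\omega_k)$ is nonincreasing. Taking $\omega=\omega_*$, summing over $k$ and using (8) gives
$$f(\omega_n)\le P^*+\frac{P^*}{2n\nu^3}\le(1+\nu/2)P^* .$$

*The measurement.* By (3), $R^\dagger R=X(\omega_n)$, so $V^\dagger V=\mathbb I$. Expanding the square shows that
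$$\|VA^\dagger-R\|_2^2=f(\omega_n).$$
For an operator $B:\mathcal K\to\mathbb C^2\otimes\mathcal K$, define the seminorm
$$\|B\|_{\rm off}^2=\sum_{x'\ne x}\|(\mathbb I\otimes\Pi_{x'})B\Pi_x\|_2^2\le\|B\|_2^2 .$$
The error of our measurement is $\|VA^\dagger\|_{\rm off}^2$.

The second component of $R$ is block diagonal and contributes nothing to $\|R\|_{\rm off}$. The first is $\nu A\sigma^{-1/2}A^\dagger$, and $A\sigma^{-1/2}$ is an isometry that implements the PGM. Therefore $\|R\|_{\rm off}^2$ is $\nu^2$ times the PGM error, which is at most $2\nu^2P^*$. The triangle inequality gives
$$\|VA^\dagger\|_{\rm off}\le\big(\sqrt{1+\nu/2}+\sqrt2\,\nu\big)\sqrt{P^*}\le(1+2\nu)\sqrt{P^*}.\qquad∎$$

### B. Proof of Lemma 9

If $\mathcal J$ copies the label to a new register, then $\Delta(X)=\mathcal J^\dagger(\mathbb I\otimes X)\mathcal J$. Thus $\Delta$ needs only one call to its argument, regardless of the number of hypotheses.

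From $Y\ge\nu A^\dagger A$ we get $0\le AY^{-1}A^\dagger\le\nu^{-1}\mathbb I$. Hence $\|\omega_k\|\le\sqrt\kappa\,(1+k\nu^2)\le b^{O(1)}$, and the spectrum of $A^\dagger X(\omega_k)A$ lies in $[b^{-2},b^{O(1)}]$. Extend $y^{-1/2}$ and $y_+$ by constants outside the ranges on which they are needed. Both then satisfy (F3) with $\beta=b^{O(1)}$.

Fix a working precision $\eta'$. A square root or fourth root is approximated by replacing its argument $y$ with $\max(y,e)$ for a small $e$. By (F2) and (F3), we can therefore encode $G$, $G_0$ and their required roots with error $\eta'$. This takes $\operatorname{poly}(b/\eta')$ calls to an encoding of $A$ with error $(\eta'/b)^{O(1)}$.

One step of (2) consists of a constant number of sums and products, one application of $\Delta$, and two applications of (F3). We take Hermitian parts before using (F3). The step makes $\operatorname{poly}(b/\eta')$ calls to its arguments and returns normalization $b^{O(1)}$. An error bound $e_k\ge\eta'$ for $\omega_k$ becomes
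$$e_{k+1}\le b^{O(1)}\log^2(1/\eta')\,e_k ,$$
as long as the right side is at most $1/2$.

Choose $\eta'=(\eta/b)^{cn}$ for a large absolute constant $c$. Since $b\ge2$ and $n\le2b^4$, this gives $e_n\le(\eta/b)^{cn/2}$. A constant number of further operations encode (3) accurately enough for (F4) to apply $V$ with error $\eta$.

There are $O(n)$ nested operations, each with overhead $\operatorname{poly}(b/\eta')$. The total overhead is $(b/\eta)^{O(n^2)}$. ∎

### C. Proof of Lemma 10

Work in an eigenbasis of $\sigma$, with eigenvalues $\lambda_a$, and let $u_{ab}=\ln(\lambda_a/\lambda_b)$. The map $X\mapsto\sum_jg_jXg_j$ multiplies the entry $X_{ab}$ by a number $s_{ab}$. This number is the inner product of two points on the curve $u\mapsto(g(u/\ell-j))_j$. The curve lies on the unit sphere and has speed $\pi/(2\ell)$, so
$$0\le1-s_{ab}\le\frac{\pi^2u_{ab}^2}{8\ell^2}\le\frac{\pi^2}{\ell^2}\big(\cosh(u_{ab}/2)-1\big).$$

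For lists of Hermitian operators, define the inner product
$$\langle E,F\rangle_\sigma=\sum_x\operatorname{Tr}E_x\sigma^{1/2}F_x\sigma^{1/2}.$$
We have $\sqrt{\lambda_a\lambda_b}\cosh(u_{ab}/2)=(\lambda_a+\lambda_b)/2$. Also, every measurement $(F_x)$ satisfies $\sum_xF_x^2\le\mathbb I$. Therefore
$$\sum_{x,a,b}(1-s_{ab})\sqrt{\lambda_a\lambda_b}\,|(F_x)_{ab}|^2\le\frac{\pi^2}{\ell^2}\big(\operatorname{Tr}\sigma-\langle F,F\rangle_\sigma\big).\tag{10}$$

Let $(E_x)$ be optimal for the original ensemble, and use it after every outcome $j$. Let $(T_x)$ be the PGM, so that $(\rho_x)_{ab}=\sqrt{\lambda_a\lambda_b}\,(T_x)_{ab}$. The error increases by
$$\sum_{x,a,b}(1-s_{ab})\sqrt{\lambda_a\lambda_b}\,(T_x)_{ab}(E_x)_{ba}.$$
Apply $|yz|\le(|y|^2+|z|^2)/2$, and then apply (10) to both $E$ and $T$. The increase is at most
$$\frac{\pi^2}{\ell^2}\Big(\operatorname{Tr}\sigma-\frac{\langle E,E\rangle_\sigma+\langle T,T\rangle_\sigma}2\Big)\le\frac{\pi^2}{\ell^2}\big(\operatorname{Tr}\sigma-\langle E,T\rangle_\sigma\big)=\frac{\pi^2}{\ell^2}P^* .\qquad∎$$

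## Appendix D: Proof of Theorem 11

Set
$$\nu=\varepsilon/8,\qquad\ell=\pi/\sqrt\nu,\qquad\delta_0=\delta/20 .$$
Take $\mathcal U,M,D,S$ from Lemma 7. Let $\Pi_x$ test whether one fixed copy of the target symbols in the record equals $x$.

*Step 1: node isometries.* The receiver appends the record registers in the state $|0\rangle$ and applies $\mathcal U$. Since $A_{\rm tree}\,\mathcal U^\dagger=\mathcal U^\dagger MD$, the ensemble (1) becomes
$$\rho'_x=(\mathcal U^\dagger MD)^\dagger\,\Pi_x\,(\mathcal U^\dagger MD).$$
These operators are supported on $S$, and their optimal error is still $P^*$.

For the design of the decoder, add a fictitious hypothesis $\perp$ with $\rho'_\perp=\beta^2D^2$, where $\beta^2=\delta_0/\Omega$. The enlarged ensemble is represented by
$$\hat A=\hat MD,\qquad\hat M=(\mathcal U^\dagger M;\ \beta\mathbb I),$$
with the last block labeled $\perp$. Its sum $\sigma=\hat A^\dagger\hat A$ is positive definite and commutes with $S$. It also satisfies $\operatorname{Tr}S\sigma\le1+\delta_0\le2$.

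Use an optimal measurement for the original hypotheses on the range of $S$, and answer $\perp$ on its complement. This shows that the enlarged ensemble has optimal error at most $P^*+\delta_0$.

*Step 2: spectral window.* The receiver measures $(g_j)$, defined from this $\sigma$. For outcome $j$, put $t_j=e^{j\ell}$ and
$$A_j=\big(t_j^{-1/2}\hat Ag_j;\ \sqrt{\delta_0e^{-\ell}}\,\mathbb I\big).$$
The new block is also labeled $\perp$. With $\kappa=e^\ell/\delta_0$, we have $\kappa^{-1}\mathbb I\le A_j^\dagger A_j\le\kappa\mathbb I$.

Let $P_j^*$ be the optimal error for the ensemble represented by $A_j$, and let $S_j$ project onto the range of $Sg_j$. For $x\ne\perp$, the operator $g_j\rho'_xg_j$ is supported on $S_j$. The operator $g_j\rho'_\perp g_j$ commutes with $S_j$. Compress an optimal measurement for these operators to $S_j$, and answer $\perp$ on the complement. This does not increase their error, and the new block contributes errors only on $S_j$. Hence
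$$t_jP_j^*\le P^*[(g_j\rho'_xg_j)_x]+\delta_0e^{-\ell}\,t_j\operatorname{Tr}S_j .$$

An eigenvalue $\lambda$ of $\sigma$ belongs to at most two windows, and $t_j\le e^\ell\lambda$ in each of them. Thus $\sum_jt_j\operatorname{Tr}S_j\le2e^\ell\operatorname{Tr}S\sigma\le4e^\ell$. Lemma 10 now gives
$$\sum_jt_jP_j^*\le(1+\nu)(P^*+\delta_0)+4\delta_0 .$$

*Step 3: final measurement.* The receiver performs the measurement of Lemma 8 for $A_j$, and the outcome $\perp$ counts as an error. The errors attributed to the fictitious hypothesis are nonnegative, so they can be dropped. The error on the true ensemble is therefore at most
$$(1+2\nu)^2\sum_jt_jP_j^*\le(1+\varepsilon)(P^*+5\delta_0)\le(1+\varepsilon)P^*+\delta/2 .$$
Here we used $(1+2\nu)^2(1+\nu)\le1+8\nu$ for $\nu\le1/8$.

*Implementation.* Define the diagonal contractions
$$D_j=D(D^2+t_j)^{-1/2},\qquad D'_j=\sqrt{t_j}\,(D^2+t_j)^{-1/2}.$$
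They are encoded by (F1). The operator
$$L_j=D_j\hat M^\dagger\hat MD_j+(D'_j)^2$$
satisfies $\beta^2\mathbb I\le L_j\le10\,\mathbb I$, so (F3) inverts it at polynomial cost. Direct substitution gives
$$\Theta_j:=t_j(\sigma+t_j)^{-1}=D'_jL_j^{-1}D'_j,\qquad t_j^{-1/2}\hat A\,\Theta_j=\hat MD_jL_j^{-1}D'_j .$$

Let $\phi(y)=g(\ell^{-1}\ln(1/y-1))$ and $\psi(y)=\phi(y)/y$ on $(0,1)$, both extended by zero. Their supremum norms and Lipschitz constants are $e^{O(\ell)}$, and
$$g_j=\phi(\Theta_j),\qquad t_j^{-1/2}\hat Ag_j=\hat MD_jL_j^{-1}D'_j\,\psi(\Theta_j).$$
By Lemma 7, (F2) and (F3), both $g_j$ and $A_j$ have encodings with error $\eta$ and cost
$$N^{O(\log q)}\big(de^\ell/(\delta\eta)\big)^{O(1)}.\tag{11}$$
Within a bound of the same form, we reset the normalization of $A_j$ to $O(\sqrt\kappa)$.

The spectrum of $\sigma$ lies in $[\beta^24^{-\|K\|},\,10\cdot4^{\|K\|}]$, so only $O(\|K\|+\log(1/\beta))$ windows can occur. We implement Step 2 by applying (F4) to the isometry $\sum_j|j\rangle\otimes g_j$.

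We implement Step 3 by Lemma 9, with one circuit for each window. Here $n=O(\varepsilon^{-4})$ and $b=\kappa/\nu$, so
$$\log(b/\delta)=O\big(\varepsilon^{-1/2}\log(2/\delta)\big).$$
The lemma uses (11) with $\eta=(\delta/b)^{O(n)}$ and multiplies its cost by $(b/\delta)^{O(n^2)}$. The total size is therefore
$$N^{O(\log q)}d^{O(1)}(2/\delta)^{O(\varepsilon^{-9})}.$$

Implementing each of the three steps with error at most $\delta/12$ changes the final error probability by at most $\delta/2$. The classical data needed are the tree marginals, square roots of the individual channel outputs, and approximations of explicit scalar functions. All of them can be computed to the required precision within the stated time. ∎
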